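# A Short Proof of the Regret Bounds for Linear Submodular Bandits with a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Fang, and Tao (2016) stated regret bounds of order $d\sqrt T\log T$, at approximation factors $1-1/e$ and $(1-1/e)/2$, for two greedy algorithms for linear submodular bandits with a per-round budget. We give one short, self-contained proof of both bounds, with their numerical constants. We measure the progress of the greedy rule by the sum of the optimistic scores it has selected, so that no estimation error enters the greedy recursion. The printed statements need two corrections: the algorithms must compare their completed candidates by optimistic score, and the unspecified constant $R$ must cover the bias of ridge regression as well as the noise. We show by counterexamples that the statements fail without them.

## Introduction

In a multi-armed bandit problem, a learner must collect reward while finding out which actions are rewarding. When an action is a list of recommendations, similar items partly substitute for one another. Linear submodular bandits (Yue and Guestrin 2011) model this by an unknown linear combination of known submodular functions.

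Items also take up space or reading time. Yu, Fang, and Tao (2016), YFT for short, therefore gave each item a cost and each round a budget. Their main result, Theorem 1, bounds the $(1-1/e)$-regret of an algorithm called MCSGreedy. Their Theorem 2 does the same, at half the factor, for the faster CGreedy.

Upper confidence bounds on marginal gains need not be the marginal gains of any set function, so an offline approximation theorem cannot simply be applied to them. The usual remedy is to repeat the offline proof for the true utility, carrying an error term through every step. Our proof is shorter because of two choices.

- We run the greedy recursion on the *total score* of the list. This uses only the fact that scores overestimate gains. Estimation error is paid once, afterwards, on the list that is played.
- We fix the comparison set in advance. Among the three costliest arms of the optimum, we delete the least useful one and start from the other two. There is then no first rejected arm to locate, and no case distinction on whether one exists.

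**What is proved.** Read literally, the pseudocode of YFT does not satisfy their theorems (Proposition 1). Their MCSGreedy picks one triple and then extends it. We extend every small seed and then pick, as in the algorithm of Sviridenko (2004) that they invoke, and in keeping with the $O(N^5)$ time per round that they report. Their CGreedy drops the confidence bonus in its last comparison, and we keep it. For the algorithms so corrected, we prove both printed inequalities with an explicit value of $R$.

After reviewing earlier work, we define the problem and the algorithms, prove the two theorems, and give the counterexamples.

## Related Work

For a known utility, partial enumeration followed by the cost-sensitive greedy rule achieves the factor $1-1/e$ (Khuller, Moss, and Naor 1999; Sviridenko 2004). Feldman, Nutov, and Shoham (2020) and Kulik, Schwartz, and Shachnai (2021) showed that two-arm seeds suffice. Jiang et al. (2026) obtained faster algorithms with longer analyses. The simplest offline proof we know, and the closest to ours, is Lemmas 4–6 of Feldman, Nutov, and Shoham. It passes to a residual instance and splits into cases according to whether an optimal arm ever ceases to fit. We keep its exponential recursion and its closing inequality $2/e\ge1-1/e$, remove the case split, and allow arbitrary overestimates of the gains. Setting aside a costliest optimal arm is also an earlier device (Yaroslavtsev, Zhou, and Avdiukhin 2020; Kulik, Schwartz, and Shachnai 2021), and Wang (2025) splits the optimum in a similar way.

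For an unknown utility, Yue and Guestrin (2011) carry estimation errors through the greedy analysis under a cardinality constraint. Nie et al. (2023) do so for partial enumeration, with an error bound that is uniform over sets, and obtain $\tilde O(T^{2/3})$ regret under weaker feedback. Takemori et al. (2020) handle more general constraints at a smaller factor. They also compare candidate lists by an optimistic score, and they show that MCSGreedy fails when a $k$-system constraint is added. Our counterexample needs only the knapsack. The conference paper of YFT defers its proofs to a long version that we have not seen, and our comments concern the conference text.

Bounding regret by an optimistic value minus a true value is the standard UCB argument. Lemma 3 and its proof are due to Abbasi-Yadkori, Pál, and Szepesvári (2011), and are included for completeness. Lemma 4 is a variant of their potential lemma. Other versions for several arms per round appear in Yue and Guestrin (2011) and Takemura et al. (2021).

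## Problem Definition

Let $E$ be a set of $N$ arms with costs $c_a>0$. A set $A$ is *feasible* if $C(A)=\sum_{a\in A}c_a\le B$. Let $K\ge1$ be the largest size of a feasible set. A *list* is an ordered set, and $A+a$ is $A$ with $a$ appended. An arm $a\notin A$ *fits* if $A+a$ is feasible. We write $f(a|A)=f(A+a)-f(A)$.

**Definition 1.** *A set function $f$ is submodular if $f(a|A)\ge f(a|A')$ whenever $A\subseteq A'$ and $a\notin A'$. It is monotone if $f(a|A)\ge0$ whenever $a\notin A$.*

The learner knows submodular functions $F_1,\dots,F_d$ that vanish on $\emptyset$. The utility $f=\sum_j w_*(j)F_j$ is monotone and submodular, where $w_*\in\mathbb R_+^d$ is unknown and $\|w_*\|\le S$. The feature vector of $a$ after $A$ is $\Delta(a|A)=(F_j(a|A))_{j\le d}$, so $f(a|A)=w_*^\top\Delta(a|A)$. We use the normalization $\|\Delta(a|A)\|\le1$, which is implicit in the bounds of YFT.

In round $t$ the learner plays a feasible list $A_t$ and sees one reward for each of its arms. Number all pulls consecutively. Let $x_i$ be the feature vector of the $i$-th arm pulled, taken after the arms that precede it in its list. Its reward is $r_i=w_*^\top x_i+\eta_i$. The noise satisfies the usual martingale assumption: for some $\sigma\ge0$ and all real $s$,

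$$\mathbb E\left[e^{s\eta_i}\mid x_1,\dots,x_i,\eta_1,\dots,\eta_{i-1}\right]\le e^{s^2\sigma^2/2}.\tag{1}$$

### α-Regret

Let $A^*$ be a nonempty feasible set of maximum utility. The unit-cost $\alpha$-regret is

$$Reg_B^\alpha(T)=\frac1B\sum_{t=1}^T\big(\alpha f(A^*)-f(A_t)\big).\tag{2}$$

Throughout, $\gamma=1-1/e$ and logarithms are natural.

## Algorithms

Both algorithms estimate $w_*$ by ridge regression, build candidate lists from optimistic scores, and play the candidate of largest total score. Their parameters are $\lambda\ge K$ and $\delta\in(0,1)$.

### Evaluation of $w_t$

With sums over the pulls made before round $t$, let

$$V_t=\lambda I+\sum_i x_ix_i^\top,\qquad w_t=V_t^{-1}\sum_i r_ix_i.\tag{3}$$

### Modified UCB Rule

Write $\|x\|_M=\sqrt{x^\top Mx}$. We use the standard confidence radius

$$\rho_t=\sigma\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,S,\tag{4}$$

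which is nondecreasing in $t$. (Eq. (13) of YFT quotes it with the signs of the exponents reversed.) The *score* of an arm and the *total score* of a list are

$$u_t(a|A)=w_t^\top\Delta(a|A)+\rho_t\|\Delta(a|A)\|_{V_t^{-1}},\tag{5}$$

$$U_t(a_1,\dots,a_k)=\sum_{j=1}^k u_t(a_j|a_1,\dots,a_{j-1}).\tag{6}$$

The *greedy completion* $G(Y)$ of a feasible list $Y$ is built as follows. Start with $A=Y$. While some arm fits, append a fitting arm that maximizes $u_t(a|A)/c_a$. Ties are broken arbitrarily.

### Algorithm I: MCSGreedy

In round $t$, compute $G(Y)$ for every feasible set $Y$ of at most three arms, each listed in any one order. We call these sets *seeds*. Play a completion with the largest $U_t$.

### Algorithm II: CGreedy

In round $t$, compute $G(\emptyset)$. Build a second list $H$ from $\emptyset$ in the same way, maximizing $u_t(a|A)$ in place of $u_t(a|A)/c_a$. Play whichever has the larger $U_t$.

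## Theoretical Analysis

### α-Regret Bounds

YFT say of $R$ only that it is a positive constant. We take

$$R=\sigma+S\sqrt{\frac{\lambda}{d\log(1+K/\lambda)}},\tag{7}$$

which depends on neither $T$ nor $\delta$. As in their theorems, $\beta_T=\sqrt{2dTK\log(K(1+T/d))}$.

**Theorem 1.** *Let $\alpha=1-1/e$ and $\lambda\ge K$. With probability at least $1-\delta$, Algorithm I satisfies, for all $T\ge1$,*

$$Reg_B^\alpha(T)\le\frac{2e-1}{Be}\,\beta_T\,R\sqrt{d\log\frac{1+TK/\lambda}{1-(1-\delta)^{1/2}}}.$$

**Theorem 2.** *Let $\alpha=(1-1/e)/2$ and $\lambda\ge K$. With probability at least $1-\delta$, Algorithm II satisfies, for all $T\ge1$,*

$$Reg_B^\alpha(T)\le\frac{5e-1}{2Be}\,\beta_T\,R\sqrt{d\log\frac{1+TK/\lambda}{1-(1-\delta)^{1/3}}}.$$

We show that $U_t(A_t)\ge\alpha f(A^*)$ in every round, and then bound $\sum_t(U_t(A_t)-f(A_t))$.

### The Total Score Is Large

Fix a round and drop the index $t$. In this subsection the scores may be any numbers with

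$$u(a|A)\ge f(a|A)\quad\text{for all lists }A\text{ and }a\notin A.\tag{8}$$

Then $u\ge0$, and telescoping gives $U(A)\ge f(A)$.

**Lemma 1.** *Assume (8). Let $Y$ be a feasible list, and let $P\supseteq Y$ satisfy $C(P)+c_p\le B$ for all $p\in P\setminus Y$. Then*

$$U(G(Y))\ge\gamma f(P)+f(Y)/e.$$

*Proof.* This is clear if $P=Y$, so let $b=C(P\setminus Y)>0$. The deficit $D(A)=\max\{f(P)-U(A),0\}$ never increases during the greedy run.

Suppose that the current list $A$ has $C(A)<C(P)$. Then $P\setminus A$ is nonempty and all its arms fit. So the run appends some arm $a$, and

$$f(P)-U(A)\le f(P)-f(A)\le\sum_{p\in P\setminus A}f(p|A)\le\sum_{p\in P\setminus A}u(p|A)\le b\,\frac{u(a|A)}{c_a}.$$

The second step uses monotonicity and submodularity, and the last uses the greedy choice. Hence $u(a|A)\ge(c_a/b)D(A)$, and $1-s\le e^{-s}$ gives $D(A+a)\le e^{-c_a/b}D(A)$.

This repeats until $C(A)\ge C(P)$, when the appended arms cost at least $b$ in total. Therefore $D(G(Y))\le D(Y)/e\le(f(P)-f(Y))/e$. ∎

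**Lemma 2.** *Assume (8), and let $A$ be the list played.*

*(a) For Algorithm I, $U(A)\ge\gamma f(A^*)$. If $|A^*|\le3$, then $U(A)\ge f(A^*)$.*

*(b) For Algorithm II, $U(A)\ge\frac{\gamma}{1+\gamma}f(A^*)\ge\frac\gamma2f(A^*)$.*

*Proof.* (a) If $|A^*|\le3$, then $A^*$ is a seed, so $U(A)\ge U(G(A^*))\ge f(A^*)$.

Otherwise, let $\ell(a)=f(A^*)-f(A^*\setminus\{a\})$. Among the three costliest arms of $A^*$, let $z$ have the smallest $\ell$, and let $Y=(y,y')$ be the seed formed by the other two. By submodularity,

$$f(Y)=f(y|\emptyset)+f(y'|y)\ge\ell(y)+\ell(y')\ge2\ell(z).$$

Put $P=A^*\setminus\{z\}$. No arm of $P\setminus Y$ costs more than $z$, so Lemma 1 applies. Since $2/e\ge\gamma$,

$$U(A)\ge U(G(Y))\ge\gamma\big(f(A^*)-\ell(z)\big)+2\ell(z)/e\ge\gamma f(A^*).$$

(b) Let $z$ be a costliest arm of $A^*$, and let $P=A^*\setminus\{z\}$. Lemma 1 gives $U(G(\emptyset))\ge\gamma f(P)$. The choice of the first arm of $H$ gives $U(H)\ge u(z|\emptyset)\ge f(\{z\})$. Thus $f(A^*)\le f(P)+f(\{z\})\le(1/\gamma+1)U(A)$. ∎

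### The Total Overestimate Is Small

The remaining two lemmas involve neither submodularity nor costs.

**Lemma 3** (Abbasi-Yadkori, Pál, and Szepesvári 2011). *With probability at least $1-\delta$, we have $|(w_t-w_*)^\top x|\le\rho_t\|x\|_{V_t^{-1}}$ for all $t$ and all $x\in\mathbb R^d$.*

*Proof.* Let $Z_t=\sum_i\eta_ix_i$, summed over the pulls before round $t$, and suppose that $\sigma>0$. By (1), for each $\theta\in\mathbb R^d$,

$$\exp\sum_{i\le n}\Big(\eta_i\theta^\top x_i/\sigma-(\theta^\top x_i)^2/2\Big)$$

is a nonnegative supermartingale in $n$ that starts at 1. So is its average over $\theta\sim\mathcal N(0,I/\lambda)$. At the start of round $t$, this Gaussian integral equals

$$\det(V_t/\lambda)^{-1/2}\exp\big(\|Z_t\|^2_{V_t^{-1}}/(2\sigma^2)\big).$$

By Ville's maximal inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. In that case $\|Z_t\|_{V_t^{-1}}\le\rho_t-\sqrt\lambda S$ for all $t$. The same holds if $\sigma=0$, since then $Z_t=0$.

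Finally, $w_t-w_*=V_t^{-1}(Z_t-\lambda w_*)$ and $\|\lambda w_*\|_{V_t^{-1}}\le\sqrt\lambda S$. Apply Cauchy–Schwarz. ∎

**Lemma 4.** *Let $x_1,\dots,x_n$ be the features pulled in the first $T$ rounds, and let $t(i)$ be the round of pull $i$. If $\lambda\ge K$, then*

$$\sum_{i\le n}\|x_i\|_{V_{t(i)}^{-1}}\le W_T:=\sqrt{(K+1)\,dT\log(1+TK/d)}.$$

*Proof.* Let $M_i=I+\sum_{j\le i}x_jx_j^\top$. A round has at most $K\le\lambda$ pulls, each of norm at most 1, so

$$M_i\preceq(K+1)I+(V_{t(i)}-\lambda I)\preceq(1+1/K)V_{t(i)}.$$

Inverting this, and applying the determinant formula to $M_{i-1}=M_i-x_ix_i^\top$, gives

$$\frac{K}{K+1}\|x_i\|^2_{V_{t(i)}^{-1}}\le x_i^\top M_i^{-1}x_i=1-\frac{\det M_{i-1}}{\det M_i}\le\log\frac{\det M_i}{\det M_{i-1}}.$$

The right side sums to $\log\det M_n$. This is at most $d\log(1+TK/d)$ by the AM–GM inequality, since $\operatorname{tr}M_n\le d+TK$. Apply Cauchy–Schwarz with $n\le TK$. ∎

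### Proof of Theorems 1 and 2

On the event of Lemma 3,

$$0\le u_t(a|A)-f(a|A)\le2\rho_t\|\Delta(a|A)\|_{V_t^{-1}}.$$

The left inequality is (8), so Lemma 2 applies in every round. The right inequality and Lemma 4 then give, for either algorithm with its own $\alpha$,

$$B\cdot Reg_B^\alpha(T)\le\sum_{t\le T}\big(U_t(A_t)-f(A_t)\big)\le2\rho_TW_T.\tag{9}$$

This is the regret bound. It remains to put it in the form printed by YFT.

*The leading constant.* We have $W_T\le\beta_T\sqrt{(K+1)/(2K)}\le\beta_T$. This suffices for Theorem 2, because $2<(5e-1)/(2e)$. It suffices for Theorem 1 when $K\ge4$, because then $2W_T\le\sqrt{5/2}\,\beta_T$ and $\sqrt{5/2}<(2e-1)/e$. When $K\le3$, Lemma 2(a) gives $\gamma f(A^*)-f(A_t)\le\gamma(U_t(A_t)-f(A_t))$. So (9) gains a factor $\gamma$, and $2\gamma<(2e-1)/e$.

*The radius.* Let $L=d\log((1+TK/\lambda)/\delta)$. If $d\ge2$, then $V_T\preceq(\lambda+TK)I$ and (7) give

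$$\rho_T\le\sigma\sqrt L+\sqrt\lambda S\le R\sqrt L.$$

Both theorems follow, since $1-(1-\delta)^{1/k}\le\delta$ for $k=2,3$.

If $d=1$, the regret is not positive. This is clear when $w_*=0$. Otherwise the features are nonnegative scalars, so $u_t(a|A)=\kappa_tf(a|A)$, where $\kappa_t\ge1$ by Lemma 3. Dividing all scores by $\kappa_t$ changes no choice, so Lemma 2 applies with $U=f$. ∎

**Remark.** Each comparison of leading constants has more than 3% to spare. Both theorems therefore hold with $R=\sigma$ whenever $\sqrt\lambda S\le0.03\,\sigma\sqrt L$. For $\sigma>0$, this covers all sufficiently large $T$.

### Regret vs Computational Cost

With the other parameters fixed, (9) is $O(d\sqrt T\log T)$. Algorithm I evaluates $O(KN^4)$ scores per round and Algorithm II evaluates $O(KN)$. These are within the counts $O(N^5)$ and $O(N^2)$ of YFT.

The argument in Lemma 2(a) needs only a two-arm seed whenever $|A^*|\ge3$. So (9) still holds at $\alpha=1-1/e$ if seeds have at most two arms, at a cost of $O(KN^3)$ scores. If instead only triples are completed and smaller sets are compared as they are, Theorem 1 follows by using the four costliest arms.

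By Lemma 2(b), Theorem 2 also holds at the larger factor $(e-1)/(2e-1)$, which is the offline ratio of Cohen and Katzir (2008).

## Counterexamples

This section explains the corrections. It is not used in the proofs above.

### The Printed Selection Rules

The printed MCSGreedy extends only the triple with the largest upper confidence bound, which we read as the sum of its three scores. The printed CGreedy compares $H$ and $G(\emptyset)$ by the estimated utility $\sum_jw_t(j)F_j$, with ties going to $H$. In both, $w_t$ is computed from all earlier pulls, as in (3).

**Proposition 1.** *For every $K>12$ there is a noiseless instance with $d=2$, $S=\sqrt2$ and $B=\lambda=K$ with the following property. If the confidence radii satisfy $0<\rho_t<K^{3/2}/12$ for $t\le T$, then both printed algorithms have $Reg_B^\alpha(T)\ge0.79\,T/K$ for every $\alpha\ge\gamma/2$.*

*Proof.* Let $F_1,F_2$ be additive and let $w_*=(1,1)$. There are three heavy arms with cost $K/3$ and feature $(1,0)$, and $K$ light arms with cost 1 and feature $(0,12/K)$. The heavy arms together have utility 3, and the light arms together have utility 12. Either group uses the whole budget.

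Suppose that all $n$ pulls before round $t$ were heavy, and put $q=n/(K+n)$. Then $V_t=\operatorname{diag}(K+n,K)$ and $w_t=(q,0)$. A heavy arm has score

$$q+\frac{\rho_t}{\sqrt{K+n}}\ge q+(1-q)\frac{\rho_t}{\sqrt K}\ge\min\Big\{1,\frac{\rho_t}{\sqrt K}\Big\}>\frac{12\rho_t}{K^{3/2}},$$

and the last quantity is the score of a light arm. So the printed MCSGreedy plays the heavy triple. In the printed CGreedy, $H$ is the heavy triple. No set exceeds its estimated utility $3q$, so it is played as well.

By induction this happens in every round, and $12\alpha-3>0.79$. ∎

Fix $\sigma$ and $\delta$, take $T=K^3$, and let $K$ grow. The radius (4) is $O(\sqrt K)$, so the regret is at least $0.79K^2$, while the bounds in Theorems 1 and 2 are $O(K^{3/2}\log K)$. If $\sigma=0$ and $K\ge17$, the regret is linear for all $T$, so no value of $R$ rescues the printed rules.

### The Constant $R$

No algorithm satisfies the bounds for all $T$ with $R$ equal to the noise level alone. Take $B=K=\lambda=1$ and two arms of cost 1, with features $(1,0)$ and $(0,1)$. Let $w_*$ be $(S,0)$ or $(0,S)$. For one of these choices, the first list has utility zero with probability at least $1/2$, and then $Reg_B^\alpha(1)=\alpha S$. For $\delta<1/2$ and large $S$, this violates any bound that is independent of $S$.

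## Conclusion and Future Work

Both regret bounds of YFT, once corrected, follow from one greedy lemma about overestimated gains and the usual analysis of ridge regression. Lemmas 1 and 2 do not use linearity, so they apply to any model that supplies upper confidence bounds on marginal gains.

It would be useful to know whether the quadratic-query algorithm of Jiang et al. (2026) admits a similar analysis by total score. That could give the factor $1-1/e$ at close to the cost of CGreedy.
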